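# An uncertainty principle for primal-dual evolutionary dynamics in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual evolutionary dynamics enforce constraints on a population game through a second population, whose state acts as a vector of Lagrange multipliers. With a continuum of players, the Nash gaps of both populations tend to zero. We determine how much of this accuracy is attainable when each population has $N$ players. For a linear program with two strategies and one active constraint, started away from equilibrium, small long-run gaps $\varepsilon_P$ and $\varepsilon_D$ require $N\ge c/(\varepsilon_P\varepsilon_D)$. This holds for all impartial pairwise comparison protocols, including nonmonotone ones tuned to the program and to $N$. The bound is sharp up to constants: Smith protocols with a suitable relative speed attain it for every linear program, and for every smooth convex program when $\varepsilon_D\le\varepsilon_P$. Hence, the best general guarantee for the total gap has order $N^{-1/2}$, compared with $O(1/N)$ without constraints. For nondegenerate linear programs of any dimension with an interior equilibrium, we prove a lower bound for incentive-weighted errors that allows unequal population sizes. An example shows that these weights cannot be removed.

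## 1. Introduction

Evolutionary dynamics describe the mean behavior of many players who revise their strategies at random times [12]. They are increasingly used to steer populations toward states that satisfy design constraints. For instance, the authors in [9] couple the players to a dual population whose strategies are the constraints. Building on the Lyapunov functions of [7] and [13], they prove that the primal-dual solutions of a convex program are asymptotically stable under all impartial pairwise comparison protocols, provided that the dual mass is large enough. Similarly, the authors in [10] design payoff dynamics for generalized Nash equilibrium seeking.

These results concern a continuum of players. Approximation theorems connect them to finite populations [2], [6], [12], but they fix the protocol, and so they do not say what accuracy a designer can obtain by choosing it. The closest lower bounds come from stochastic reaction networks. The authors in [14] conjecture that mutually controlling components cannot all have sub-Poisson noise, and the authors in [11] and [1] prove this for unit-birth networks. Their inequality is additive and relies on linear degradation with fixed lifetimes, whereas here the protocols control the rates in both directions. Another related work is [5], which gives a Heisenberg-type inequality for deterministic learning dynamics with a random initial condition. In contrast, we study the stationary error caused by the revisions themselves. We know of no earlier protocol-independent bound on this error for primal-dual population dynamics.

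Our main contribution is the sharp order of the population size that the scheme of [9] requires. Suppose that both populations have $N$ players, and that their long-run Nash gaps must be at most two small tolerances $\varepsilon_P$ and $\varepsilon_D$. On a linear program with two strategies and one constraint, every choice of protocols needs $N\ge c/(\varepsilon_P\varepsilon_D)$, unless the system starts exactly at equilibrium (Theorem 2). Conversely, $N\ge C/(\varepsilon_P\varepsilon_D)$ suffices for every linear program, and for every smooth convex program if $\varepsilon_D\le\varepsilon_P$ (Corollary 1). We also consider unequal populations and nondegenerate linear programs of any dimension with an interior equilibrium. There we bound incentive-weighted errors for all protocols (Theorem 4), and ordinary mean square errors for Smith protocols when the equilibrium shares are rational (Theorem 5).

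Section 2 defines the finite system, and Section 3 proves the bounds. Section 4 then shows that tailored protocols and a much larger dual population can beat the order $N^{-1/2}$. Section 5 closes with open questions.

## 2. Constrained population games with finitely many players

We use the setting of [9]. The primal strategies are $\mathcal S=\{1,\dots,n\}$ and the dual strategies are $\mathcal C_e=\{0,1,\dots,q\}$. The states $x$ and $\mu$ lie in simplices $\Delta_P$ and $\Delta_D$ of total masses $m_P$ and $m_D$. The program and its Lagrangian are

$$\max_{x\in\Delta_P}p(x)\quad\text{s.t.}\quad g_k(x)\le0\ \ (1\le k\le q),\qquad L(x,\mu)=p(x)-\sum_{k\in\mathcal C_e}\mu_kg_k(x),$$

where $g_0=0$. Primal strategy $i$ earns $f_i^\mu=\partial L/\partial x_i$, and dual strategy $k$ earns $g_k(x)$.

**Assumption 1.** The function $p$ is concave, each $g_k$ is convex, and all of them have Lipschitz second derivatives on $\Delta_P$.

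Protocols $\rho_j,\phi_l:\mathbb R\to\mathbb R_{\ge0}$ are *admissible* if they are positive exactly on $(0,\infty)$. The incentives to switch are

$$\rho_i^j=\rho_j(f_j^\mu-f_i^\mu),\qquad \phi_k^l=\phi_l(g_l-g_k).$$

The *Smith protocols with speed* $\kappa>0$ are $\rho_j(t)=[t]_+$ and $\phi_l(t)=\kappa[t]_+$.

Now let the populations have $N_P$ and $N_D$ players, with head counts $X$ and $Y$. Thus, $x=m_PX/N_P$ and $\mu=m_DY/N_D$. The *finite primal-dual system* is the continuous-time Markov chain in which a primal switch $i\to j$ occurs at rate $X_i\rho_i^j$, and a dual switch $k\to l$ occurs at rate $Y_k\phi_k^l$. Its mean drift is the system studied in [9]:

$$\dot x_i=\sum_j\big(x_j\rho_j^i-x_i\rho_i^j\big),\qquad \dot\mu_k=\sum_l\big(\mu_l\phi_l^k-\mu_k\phi_k^l\big).\tag{1}$$

A dot always denotes differentiation along (1). We write $r(z,z')$ for the transition rates and $\mathcal A$ for the generator. From any initial state, expected long-run time averages are given by a stationary distribution $\pi$. Expectation under $\pi$ is denoted by $\mathbb E$, so $\mathbb E[\mathcal AT]=0$ for every function $T$.

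We measure accuracy by the *Nash gaps*

$$G_P=\sum_ix_i\big(\max_jf_j^\mu-f_i^\mu\big),\qquad G_D=\sum_k\mu_k\big(\max_lg_l-g_k\big).$$

The equilibria set of [9] is $\mathcal E=\{G_P=G_D=0\}$. The first gap is the total regret of the primal players. The second accounts for violated constraints and for multipliers placed on slack constraints.

**Definition 1.** A program is a *regular linear program* if:

- $p$ and all $g_k$ are affine, and $n=q+1$;
- $L$ has a saddle point $(x^*,\mu^*)\in\Delta_P\times\Delta_D$ with positive entries;
- with $M=\mathrm Dg$, the form $v^\top Mu$ is nondegenerate on $\{\sum_iu_i=0\}\times\{\sum_kv_k=0\}$.

For such a program, we write $u=x-x^*$ and $v=\mu-\mu^*$, and set

$$\mathcal B=\{x_i\ge x_i^*/2\text{ and }\mu_k\ge\mu_k^*/2\text{ for all }i,k\}.$$

The simplest instance is the *capacity program*

$$n=2,\quad m_P=1,\quad p(x)=\lambda x_1,\quad g_1(x)=x_1-b,\qquad 0<b<1,\quad 0<\lambda<m_D.\tag{2}$$

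It has $x_1^*=b$ and $\mu_1^*=\lambda$, and it meets all the hypotheses of [9].

**Remark 1.** Admissible protocols need not be monotone, and they may depend on the program and on the population sizes. Only finitely many of their values affect the chain, so they can always be taken Lipschitz, as in [9].

Throughout, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on the program and the masses. They never depend on the protocols, $\kappa$, $N_P$, $N_D$ or $\pi$. The values of $c$ and $C$ may change from line to line.

## 3. Analysis of the finite primal-dual system

We first prove the lower bound for the capacity program. We then match it by a Lyapunov argument, and finally turn to larger programs and unequal populations.

### 3.1. Stationary distribution analysis

In a linear program, a switch does not change the incentives of the population that makes it. One consequence is that the equilibrium cannot be reached.

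**Lemma 1.** *In a regular linear program, $\max_{i,j}(f_j^\mu-f_i^\mu)$ is comparable to $\|v\|$, and $\max_{k,l}(g_l-g_k)$ is comparable to $\|u\|$. Moreover,*

$$G_P+G_D\ge c(\|u\|+\|v\|),\qquad\text{and}\qquad G_P\ge c\|v\|,\quad G_D\ge c\|u\|\quad\text{on }\mathcal B.\tag{3}$$

*In particular, $\mathcal E=\{(x^*,\mu^*)\}$. Under admissible protocols, no transition enters or leaves $\mathcal E$.*

*Proof.* Since the saddle point is interior, $L=L(x^*,\mu^*)-v^\top Mu$. Up to multiples of the all-ones vector, the payoff vectors are $-M^\top v$ and $Mu$. Nondegeneracy gives the first claim and the bounds on $\mathcal B$. Also,

$$G_P+G_D=\max_{x'\in\Delta_P}\big(-v^\top M(x'-x^*)\big)+\max_{\mu'\in\Delta_D}(\mu'-\mu^*)^\top Mu\ge c(\|v\|+\|u\|).$$

Finally, a primal switch requires $v\ne0$ and preserves $v$, while a dual switch requires $u\ne0$ and preserves $u$. ∎

We call a stationary distribution *nontrivial* if $\pi(\mathcal E)=0$. By Lemma 1, every initial state outside $\mathcal E$ leads to a nontrivial one.

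The main tool is an exit time estimate for directed planar walks. Give each row and each column of $\mathbb Z^2$ a direction. Assume that the directions of the rows change at most once from bottom to top, and those of the columns at most once from left to right. Let $z^h$ and $z^v$ be the neighbors that precede $z$ on its row and on its column.

**Lemma 2.** *Let $\mathcal U\subset\mathbb Z^2$ be finite. Let $a_h,a_v\ge0$ be functions that vanish outside $\mathcal U$ and satisfy*

$$a_h(z)+a_v(z)>0,\qquad a_i(z^i)\le a_i(z)\qquad(z\in\mathcal U,\ i\in\{h,v\}).$$

*Consider the walk that moves from $z\in\mathcal U$ to the next site of its row or column, with probabilities proportional to $a_h(z)$ and $a_v(z)$. From any initial site, the expected number of steps needed to leave $\mathcal U$ is at most $C_0|\mathcal U|$, where $C_0\ge1$ is an absolute constant.*

*Proof.* All constants in this proof are absolute. From every site, some straight path leaves $\mathcal U$ with positive probability, so the expected exit time is finite. Start at $z_0\in\mathcal U$, and write the expected number of visits to $z\in\mathcal U$ as $(a_h(z)+a_v(z))\gamma(z)$. Set $\gamma=0$ outside $\mathcal U$. With $\delta(z)=\sum_i(a_i(z)-a_i(z^i))\ge0$, counting arrivals gives

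$$\delta(z)\gamma(z)+\sum_ia_i(z^i)\big(\gamma(z)-\gamma(z^i)\big)=\mathbf 1_{\{z=z_0\}},\qquad z\in\mathcal U.\tag{4}$$

We bound the visits separately on each dyadic level of $\gamma$.

*(Energy of one level.)* For a $C^1$ function $\Psi$ with $\Psi(0)=0$, put $B_\Psi(s,t)=\Psi(s)-\Psi(t)-\Psi'(t)(s-t)$ and

$$e_\Psi(z)=\delta(z)B_\Psi(0,\gamma(z))+\sum_ia_i(z^i)B_\Psi(\gamma(z^i),\gamma(z)).$$

Multiplying (4) by $\Psi'(\gamma(z))$ yields

$$\sum_i\Big(a_i(z)\Psi(\gamma(z))-a_i(z^i)\Psi(\gamma(z^i))\Big)=\Psi'(\gamma(z))\mathbf 1_{\{z=z_0\}}-e_\Psi(z).\tag{5}$$

Fix $\theta>0$. Take $\Psi(0)=\Psi'(0)=0$, with $\Psi''=1/\theta$ on $(0,4\theta)$ and $\Psi''=0$ beyond. Then $e_\Psi\ge0$. Since $\Psi\ge0$, the sum of the left side of (5) over $\mathcal U$ is nonnegative. Therefore,

$$\sum_{z\in\mathcal U}e_\Psi(z)\le4.\tag{6}$$

Fix a smooth $\chi\ge0$ that is supported in $[1/2,4]$ and equals $1$ on $[1,2]$. Let $H(t)=\theta\chi(t/\theta)^2$. We have $|H'|\le C$ and $|H''|\le C\Psi''$, so $|B_H|\le CB_\Psi$. Furthermore,

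$$\big(\sqrt{H(s)}-\sqrt{H(t)}\big)^2\le\frac C\theta\big(\min(s,4\theta)-\min(t,4\theta)\big)^2\le CB_\Psi(s,t).\tag{7}$$

Place the flow $F_i(z)=a_i(z)H(\gamma(z))$ on the edge that leaves $z$ in direction $i$. Its divergence is $\sigma(z)=\sum_i(F_i(z)-F_i(z^i))$. We claim that

$$\sum_{z\in\mathbb Z^2}|\sigma(z)|\le C,\qquad \sum_{z\in\mathbb Z^2}\sum_i\Big(\sqrt{F_i(z)}-\sqrt{F_i(z^i)}\Big)^2\le C.\tag{8}$$

Over $\mathcal U$, the first bound follows from (6) and from (5) applied to $H$. Outside $\mathcal U$ we have $\sigma\le0$, and $\sigma$ sums to zero over $\mathbb Z^2$. This proves the first bound.

In the second sum, a site outside $\mathcal U$ contributes $|\sigma(z)|$. A site in $\mathcal U$ contributes at most

$$2\sum_ia_i(z^i)\Big(\sqrt{H(\gamma(z))}-\sqrt{H(\gamma(z^i))}\Big)^2+2\delta(z)H(\gamma(z)),$$

which is at most $Ce_\Psi(z)$ by (7). This proves (8).

*(Flow across a cut.)* Cut the plane between two adjacent columns. Let $J$ be the total flow on the edges of the cut, counted without sign. Suppose that $m\ge1$ of these edges carry positive flow.

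On at least one side of the cut, all columns have the same direction. Fix such a side, and sum $\sigma$ over the part of it above a given row. By (8), the total vertical flow between any two adjacent rows on this side is at most $J+C$.

Let $\mathcal R$ be the union of the $m$ half-rows on this side that start at the edges with positive flow. The flow vanishes far along each half-row. Telescoping, and then using (8) and the Cauchy–Schwarz inequality, we get

$$\begin{aligned}
J&\le\sum_{z\in\mathcal R}|F_h(z)-F_h(z^h)|\le C+\sum_{z\in\mathcal R}|F_v(z)-F_v(z^v)|\\
&\le C+C\Big(\sum_{z\in\mathcal R}\big(F_v(z)+F_v(z^v)\big)\Big)^{1/2}\le C+C\sqrt{2m(J+C)}.
\end{aligned}$$

Hence, $J\le Cm$. Summing over all cuts, and repeating the argument with rows and columns exchanged, gives

$$\sum_z\big(F_h(z)+F_v(z)\big)\le C\,\big|\{z:\theta/2<\gamma(z)<4\theta\}\big|.$$

*(Sum over levels.)* If $\theta\le\gamma(z)<2\theta$, the expected number of visits to $z$ is at most $2(F_h(z)+F_v(z))$. Sum over $\theta=2^k$ with $k\in\mathbb Z$. Each site belongs to at most three of the sets on the right side above, and the lemma follows. ∎

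**Remark 2.** The walk that revolves around the origin with $a_h(z)=|z_2|$ and $a_v(z)=|z_1|$ is the simple harmonic urn of [4]. Its authors prove transience and note that counting measure is invariant for its continuous-time version. Lemma 2 is instead uniform over all weights. The level-by-level energy bound adapts the truncation method for elliptic equations with integrable data [3].

Applying Lemma 2 to the reversed transitions shows that no protocol can concentrate the stationary distribution.

**Theorem 1.** *Consider the capacity program with any population sizes, any admissible protocols and any stationary distribution $\pi$. Let $z_0\notin\mathcal E$ be a state at which all four head counts are at least $d\ge1$. Then*

$$\pi(z_0)\le 8C_0/d.$$

*Proof.* Identify states with points $(X_1,Y_1)\in\mathbb Z^2$. The direction of a row is determined by the sign of $\lambda-\mu_1$, and that of a column by the sign of $x_1-b$. A line on which the sign is zero has zero rates and can be given either direction.

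Suppose that the bound fails, and put $\theta=\pi(z_0)/2$. Let $\mathcal U$ be the nearest-neighbor component of $\{z\notin\mathcal E:\pi(z)>\theta\}$ that contains $z_0$. Then $|\mathcal U|\le1/\theta<d/(4C_0)$. In particular, all head counts are at least $d/2$ on $\mathcal U$.

The incentive is constant along each row and column. If the rate out of $z\in\mathcal U$ along a line is $t\rho$, where $t$ is the relevant head count, then the rate into $z$ along that line is $(t+1)\rho$. Thus, the total rates satisfy

$$0<r_{\rm out}(z)\le r_{\rm in}(z)\le(1+2/d)\,r_{\rm out}(z).$$

Let $(Z_k)$ be the walk that moves from $z$ to $z'$ with probability $r(z',z)/r_{\rm in}(z)$, and let $\tau$ be its exit time from $\mathcal U$. The same comparison of rates shows that Lemma 2 applies to it. This walk cannot step into $\mathcal E$, so $\pi(Z_\tau)\le\theta$.

Put $\bar\pi=\max_{\mathcal U}\pi$, and let $\mathbf E_z$ denote expectation for the walk started at $z\in\mathcal U$. Stationarity gives

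$$\pi(z)=\frac{r_{\rm in}(z)}{r_{\rm out}(z)}\,\mathbf E_z[\pi(Z_1)]\le\mathbf E_z[\pi(Z_1)]+\frac{2\bar\pi}d.$$

Iterating up to $\tau$ from a maximizer of $\pi$ on $\mathcal U$, we obtain

$$\bar\pi\le\theta+\frac{2\bar\pi}d\,C_0|\mathcal U|<\theta+\frac{\bar\pi}2.$$

Thus, $\bar\pi<2\theta=\pi(z_0)$, a contradiction. ∎

We can now state the uncertainty principle.

**Theorem 2.** *Consider the capacity program with $N_P=N_D=N$, any admissible protocols and any nontrivial stationary distribution. If $\mathbb E[G_P]\le\varepsilon_P\le\varepsilon_0$ and $\mathbb E[G_D]\le\varepsilon_D\le\varepsilon_0$, then*

$$\varepsilon_P\,\varepsilon_D\ge\frac cN.$$

*Consequently, $\mathbb E[G_P+G_D]\ge cN^{-1/2}$ with no smallness assumption.*

*Proof.* By Markov's inequality, the event $\{G_P\le4\varepsilon_P,\ G_D\le4\varepsilon_D\}$ has probability at least $1/2$. For small $\varepsilon_0$, (3) shows that this event lies in $\mathcal B$ and contains at most $C(N\varepsilon_P+1)(N\varepsilon_D+1)$ states. By Theorem 1 and nontriviality, each of them has probability at most $C/N$. Hence,

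$$\tfrac12\le C\big(N\varepsilon_P\varepsilon_D+2\varepsilon_0+1/N\big).$$

This proves the product bound for small $\varepsilon_0$ and for $N$ above some constant $N_0$.

For $N\le N_0$, there are only finitely many states outside $\mathcal E$, and $G_P+G_D$ has a positive minimum over them. After decreasing $\varepsilon_0$, no such $N$ satisfies the hypotheses.

The last claim is immediate if either expected gap exceeds $\varepsilon_0$. Otherwise, it follows from the product bound. ∎

### 3.2. Lyapunov analysis

The Lyapunov function of [9] bounds a weighted sum of the two errors. To obtain the sharp bound for each one, we combine it with the stationarity of the Lagrangian.

**Theorem 3.** *Let Assumption 1 hold, and put $N=\min(N_P,N_D)$. Under the Smith protocols with speed $\kappa\ge1$, every stationary distribution satisfies*

$$\mathbb E[G_P^2]^{1/2}\le C\kappa^{1/4}N^{-1/2},\qquad \mathbb E[G_D^2]^{1/2}\le C\kappa^{-1/4}N^{-1/2}.$$

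*If $p$ and all $g_k$ are affine, the same holds for every $\kappa>0$.*

*Proof.* Define

$$P_i=\tfrac12\sum_j[f_j^\mu-f_i^\mu]_+^2,\qquad \Phi_k=\tfrac12\sum_l[g_l-g_k]_+^2,\qquad V_P=\sum_ix_iP_i,\qquad V_D=\sum_k\mu_k\Phi_k.$$

By the Cauchy–Schwarz inequality, $G_P^2\le2m_PV_P$ and $G_D^2\le2m_DV_D$. It thus suffices to bound $s_P=\mathbb E[V_P]^{1/2}$ and $s_D=\mathbb E[V_D]^{1/2}$.

Let $V=V_P+\kappa V_D$. The gradients of $V_P$ and $\kappa V_D$ with respect to their payoff vectors are $\dot x$ and $\dot\mu$. The cross terms $\pm\dot\mu^\top\mathrm Dg\,\dot x$ therefore cancel, as in [9], and

$$\dot V=\dot x^\top\nabla_x^2L\,\dot x+\sum_{i,j}x_i\rho_i^j(P_j-P_i)+\kappa\sum_{k,l}\mu_k\phi_k^l(\Phi_l-\Phi_k).$$

The first term is nonpositive. If $f_j^\mu>f_i^\mu$, then $P_i-P_j\ge\frac12(f_j^\mu-f_i^\mu)^2$, and likewise for $\Phi$. Hölder's inequality gives

$$\dot V\le-c\big(V_P^{3/2}+\kappa^2V_D^{3/2}\big).$$

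The total primal and dual switching rates are at most $CN_PV_P^{1/2}$ and $C\kappa N_DV_D^{1/2}$. Both $V_P$ and $V_D$ have Lipschitz gradients. Since $V_D$ is linear in $\mu$, the first-order Taylor remainder of $V$ at a dual switch is at most $C/N_D^2$. At a primal switch it is at most $C\kappa/N_P^2$. Here we use either $\kappa\ge1$ or, in the affine case, the linearity of $V_P$ in $x$. Thus, $\mathbb E[\mathcal AV]=0$ and Jensen's inequality yield

$$s_P^3+\kappa^2s_D^3\le C\kappa(s_P+s_D)/N.\tag{9}$$

Next, $\dot L=2V_P-2\kappa V_D$. Since $L$ is concave in $x$ and affine in $\mu$, we have $0\le\dot L-\mathcal AL\le CV_P^{1/2}/N$. Taking expectations gives $\kappa s_D^2\le s_P^2\le\kappa s_D^2+Cs_P/N$, and so

$$\sqrt\kappa\,s_D\le s_P\le\sqrt\kappa\,s_D+C/N.\tag{10}$$

Suppose that $\kappa\ge1$. Then (9) and (10) imply

$$s_D^3\le C\big(\kappa^{-1/2}s_D/N+\kappa^{-1}N^{-2}\big).$$

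Hence, $s_D\le C\max(\kappa^{-1/4}N^{-1/2},\kappa^{-1/3}N^{-2/3})=C\kappa^{-1/4}N^{-1/2}$. The bound on $s_P$ follows from (10).

In the affine case, $\mathcal AL=\dot L$, so $s_P=\sqrt\kappa\,s_D$. For $\kappa<1$, (9) then gives $s_P^3\le C\sqrt\kappa\,s_P/N$, which proves both bounds. ∎

**Corollary 1.** *Let $\varepsilon_P,\varepsilon_D>0$ and $N_P=N_D=N$. Suppose that the program is linear, or that Assumption 1 holds and $\varepsilon_D\le\varepsilon_P$. If $N\ge C/(\varepsilon_P\varepsilon_D)$, then suitable Smith protocols ensure $\mathbb E[G_P]\le\varepsilon_P$ and $\mathbb E[G_D]\le\varepsilon_D$ for every stationary distribution. On the capacity program, with tolerances at most $\varepsilon_0$, no admissible protocols ensure this when $N<c/(\varepsilon_P\varepsilon_D)$.*

*Proof.* Take $\kappa=(\varepsilon_P/\varepsilon_D)^2$ in Theorem 3. The second claim follows from Lemma 1 and Theorem 2. ∎

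**Remark 3.** Without constraints, $V_D=0$, and (10) gives $\mathbb E[G_P]\le C/N$. The order $N^{-1/2}$ is therefore caused by the primal-dual interconnection. A faster dual population reduces $G_D$, but Theorem 2 limits this gain by the corresponding loss in $G_P$.

### 3.3. Analysis of larger programs and unequal populations

A designer who simulates the dual population may choose $N_D$ much larger than $N_P$. We give two lower bounds that allow this, in any dimension. Define the total incentives and their means by

$$W_P=\sum_{i,j}\rho_i^j,\qquad W_D=\sum_{k,l}\phi_k^l,\qquad w_P=\mathbb E[W_P],\qquad w_D=\mathbb E[W_D].$$

In a regular linear program, both means are positive when $\pi$ is nontrivial. Indeed, $w_P=0$ would force $v=0$ and $u\ne0$ almost surely, but dual switches would then leave $\{v=0\}$. The case of $w_D$ is symmetric.

The next lemma is a stationary entropy balance, related to the information flow balances in [1] and [11].

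**Lemma 3.** *For a linear program with admissible protocols, every stationary distribution satisfies*

$$\sum_{z,z'}r(z,z')\big(\sqrt{\pi(z)}-\sqrt{\pi(z')}\big)^2\le w_P+w_D.$$

*Proof.* The support of $\pi$ is closed under transitions, and $\mathbb E[\mathcal A\log\pi]=0$. Since $\log t\le2(\sqrt t-1)$, it follows that

$$\sum_{z,z'}r(z,z')\big(\sqrt{\pi(z)\pi(z')}-\pi(z)\big)\ge0.$$

Expanding the square, the sum in the lemma is thus at most $\sum r(z,z')(\pi(z')-\pi(z))=\mathbb E[r_{\rm in}-r_{\rm out}]$. Because $\rho_i^j$ depends only on $Y$ and $\phi_k^l$ only on $X$,

$$r_{\rm in}\le\sum_{i,j}(X_i+1)\rho_i^j+\sum_{k,l}(Y_k+1)\phi_k^l=r_{\rm out}+W_P+W_D.\qquad∎$$

**Theorem 4.** *Consider a regular linear program with any population sizes, any admissible protocols and any nontrivial stationary distribution. Define the incentive-weighted errors*

$$\alpha=\frac1{N_P}+\frac{\mathbb E[W_P\|u\|]}{w_P},\qquad \beta=\frac1{N_D}+\frac{\mathbb E[W_D\|v\|]}{w_D}.$$

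*Then $\alpha(\alpha+\beta)\ge c/N_P$ and $\beta(\alpha+\beta)\ge c/N_D$.*

*Proof.* By symmetry, it suffices to prove the first inequality. Since $\alpha\ge1/N_P$, we may assume that $\alpha$ and $\beta$ are below a small constant.

For $i\ne j$, an *$(i,j)$-line* is a maximal sequence of states obtained by moving primal players from $i$ to $j$, one at a time. On such a line, $\rho_i^j$ is constant, and the flux $F(z)=X_i\rho_i^j\pi(z)$ vanishes at the last state. Let $\Lambda$ be the sum, over all pairs $(i,j)$ and all their lines, of the maximum flux on the line.

For consecutive states $z,z'$ on a line,

$$F(z)-F(z')\le2r(z,z')\sqrt{\pi(z)}\,\big|\sqrt{\pi(z)}-\sqrt{\pi(z')}\big|+\rho_i^j\pi(z').$$

The mean primal switching rate is at most $N_Pw_P$. Telescoping, the Cauchy–Schwarz inequality and Lemma 3 therefore give

$$\Lambda\le2\sqrt{N_Pw_P(w_P+w_D)}+w_P\le3\sqrt{N_Pw_P(w_P+w_D)}.\tag{11}$$

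By Markov's inequality, the event $\{\|u\|\le2\alpha\}$ contributes at least $w_P/2$ to $\mathbb E[W_P]$. On this event, every $X_i$ is at least $cN_P$, so the total primal flux from its states is at least $cN_Pw_P$. Each line contains at most $C\alpha N_P$ such states. Hence,

$$w_P\le C\alpha\Lambda.\tag{12}$$

To bound $w_D$, let $\nu_k(x)=|\{l:g_l(x)<g_k(x)\}|$. Let $T$ be $\sum_k\nu_k(x)v_k$ truncated to $[-C_1\beta,C_1\beta]$, where $C_1$ is a large constant. A dual switch $k\to l$ has $\nu_l\ge\nu_k+1$, so it never decreases $T$. If $\|v\|\le2\beta$, it increases $T$ by at least $m_D/N_D$, and every $Y_k$ is at least $cN_D$. By Markov's inequality again, dual switches contribute at least $cw_D$ to $\mathbb E[\mathcal AT]$.

A primal switch changes $T$ by at most $2C_1\beta$, and only when the sign of some $g_l-g_k$ changes. These differences are affine, so this happens at most $q(q+1)$ times on each line. From $\mathbb E[\mathcal AT]=0$, we obtain

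$$w_D\le C\beta\Lambda.\tag{13}$$

Substituting (12) and (13) into (11) gives $\Lambda^2\le CN_P\,\alpha(\alpha+\beta)\Lambda^2$. Since $\Lambda>0$ by (12), the result follows. ∎

For Smith protocols, the weights can be dispensed with.

**Theorem 5.** *Consider a regular linear program in which $x^*/m_P$ and $\mu^*/m_D$ are rational vectors. Take any population sizes, the Smith protocols with any speed $\kappa>0$, and any nontrivial stationary distribution. Put $\sigma_x=\mathbb E[\|u\|^2]^{1/2}$ and $\sigma_\mu=\mathbb E[\|v\|^2]^{1/2}$. If $\sigma_x,\sigma_\mu\le\varepsilon_0$, then*

$$\sigma_x(\sigma_x+\sigma_\mu)\ge c/N_P.$$

*Consequently, $\sigma_x+\sigma_\mu\ge cN_P^{-1/2}$ in all cases.*

*Proof.* Put $\delta=\max(\sqrt\kappa/N_P,1/N_D)$ and $Q=\kappa\|u\|^2+\|v\|^2+\delta^2$. Along the segment of any switch, $Q$ changes by a bounded factor. Also, $\pi(\mathcal B^c)\le C\varepsilon_0^2$.

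*(Errors reach the lattice scale.)* No dual switch enters or leaves a state $z$ with $u=0$. If $v\ne0$ there, the balance equation and $X_i+1\le2X_i$ show that $\pi(z)\le2\pi(z')$ for some primal neighbor $z'$. Summing over $Y$ gives $\pi(u\ne0)\ge1/3$. Likewise, $\pi(v\ne0)\ge1/3$.

By rationality, $u\ne0$ implies $\|u\|\ge c/N_P$, and $v\ne0$ implies $\|v\|\ge c/N_D$. Thus, for small $\varepsilon_0$,

$$\mathbb E\big[\mathbf 1_{\mathcal B}\,(\kappa\|u\|^2+\|v\|^2)/Q\big]\ge c.\tag{14}$$

*(The multiplier error carries a fixed share.)* Let $\ell=v^\top Mu$ and $T=\ell/Q$. We have $\|\nabla_uT\|\le C/\sqrt Q$, and the total primal rate is at most $CN_P\|v\|$. Primal switches therefore contribute at least $-C\|v\|/\sqrt Q$ to $\mathcal AT$.

For a dual switch $k\to l$, write

$$T'-T=\frac{\ell'-\ell}{Q'}+\ell\Big(\frac1{Q'}-\frac1Q\Big),\qquad \ell'-\ell=\frac{m_D}{N_D}(g_l-g_k)>0.$$

The first terms contribute at least $c\mathbf 1_{\mathcal B}\,\kappa\|u\|^2/Q$ to $\mathcal AT$. The second terms contribute at most $C\kappa\|u\|^2\|v\|/Q^{3/2}\le C\|v\|/\sqrt Q$ in absolute value. By stationarity,

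$$\mathbb E\big[\mathbf 1_{\mathcal B}\,\kappa\|u\|^2/Q\big]\le C\,\mathbb E\big[\|v\|/\sqrt Q\big].$$

Since $\|v\|/\sqrt Q\le1$, this and (14) imply $\mathbb E[\|v\|/\sqrt Q]\ge c$. Decreasing $\varepsilon_0$ and applying Jensen's inequality, we get

$$\mathbb E\big[\mathbf 1_{\mathcal B}\,\|v\|^3/Q^{3/2}\big]\ge c.\tag{15}$$

*(Noise increases a convex function.)* Let $H_1=V_P(x^*,\mu)$, $H_2=\kappa V_D(x,\mu^*)$ and $R=\sqrt{H_1+H_2}$. The functions $H_1$ and $H_2$ are comparable to $\|v\|^2$ and $\kappa\|u\|^2$. The function $R$ is differentiable outside $\mathcal E$. It is also convex, being the Euclidean norm of a vector of nonnegative convex functions.

Let $\xi$ and $\eta$ be the two vector fields in (1) with the mass factors frozen at $x^*$ and $\mu^*$. These are the gradients of $H_1$ and $H_2$ with respect to the payoff vectors. Hence,

$$2R\dot R=\eta^\top M\dot x-\dot\mu^\top M\xi=\eta^\top M(\dot x-\xi)-(\dot\mu-\eta)^\top M\xi.$$

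Here, $\|\xi\|\le C\|v\|$ and $\|\dot x-\xi\|\le C\|u\|\|v\|$. Likewise, $\|\eta\|\le C\kappa\|u\|$ and $\|\dot\mu-\eta\|\le C\kappa\|u\|\|v\|$. As $R\ge c\|v\|$, it follows that $|\dot R|\le C\kappa\|u\|(\|u\|+\|v\|)$.

By convexity, every switch has a nonnegative Taylor remainder for $R$. Parametrize the segment of a primal switch by $t\in[0,1]$, and let $h(t)$ be the value of $H_2$ on it. The Cauchy–Schwarz inequality gives $(h')^2\le2hh''$ almost everywhere. Each nonconstant difference $g_l-g_k$ is positive for one ordering of $k,l$ at all but one value of $t$. Nondegeneracy thus gives $h''\ge c\kappa/N_P^2$ almost everywhere. Therefore,

$$R''=\frac{h''}{2R}-\frac{(h')^2}{4R^3}\ge\frac{h''H_1}{2R^3}\ge\frac{c\kappa\|v\|^2}{N_P^2Q^{3/2}}.$$

On $\mathcal B$, the total primal rate is at least $cN_P\|v\|$. Thus, outside $\mathcal E$,

$$\mathcal AR\ge-C\kappa\|u\|(\|u\|+\|v\|)+\frac{c\kappa}{N_P}\,\mathbf 1_{\mathcal B}\,\frac{\|v\|^3}{Q^{3/2}}.$$

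Taking expectations and using (15) gives $\mathbb E[\|u\|(\|u\|+\|v\|)]\ge c/N_P$. The Cauchy–Schwarz inequality proves the first claim, and the second follows from it. ∎

## 4. An illustrative example

Theorems 2, 4 and 5 might suggest that ordinary errors are at least of order $N_P^{-1/2}$ for all protocols and all $N_D$. This is false. The following nonmonotone protocols make the system wait on a single column for most of each cycle.

**Proposition 1.** *Consider the capacity program with $b=1/2$, $\lambda=1$ and $m_D=2$. Let $N_P=N\ge3$ and $N_D\ge N^4$ be odd. There are admissible protocols for which every stationary distribution is nontrivial and satisfies $\mathbb E[\|u\|^2+\|v\|^2]\le C/N^2$.*

*Proof.* The equilibrium is not a state of the chain, so every stationary distribution is nontrivial. Index the columns by $X_1$ and the rows by $h=Y_1-(N_D-1)/2$. Call $X_c=(N+1)/2$ the central column.

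Rows $h\ge1$ point left and the other rows point right. Columns $X_1\ge X_c$ point up and the other columns point down. Distinct lines use distinct protocol values, so we may prescribe the following incentives, with $K$ large.

| Line | Incentive |
|---|---|
| Rows $h\le0$ | $K^2$ |
| Rows $h=1,2,3$ | $N^{-1}$ |
| Rows $h\ge4$ | $N^{-4}$ |
| Columns $X_1<X_c$ | $K$ |
| Column $X_1=X_c$ | $N_D^{-1}$ |
| Columns $X_c<X_1<N$ | $K^{-1}$ |
| Column $X_1=N$ | $(NN_D)^{-1}$ |

As $K\to\infty$, the jump probabilities and the mean holding times converge to finite limits. In the limit, the walk drops instantly to row $0$ once it passes to the left of the central column. It then moves instantly to $s=(N,0)$.

Every state leads to $s$, so the limiting jump chain has a unique stationary law. The holding time at $s$ stays positive. Hence, all stationary distributions converge to the normalized expected occupation measure of one limiting cycle from $s$ to $s$. It suffices to estimate this measure.

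In the limit, positive time is spent only where $X_1\ge X_c$. There, the total leftward rate lies in $[1/2,1]$ in rows $1,2,3$, and in $[N^{-3}/2,N^{-3}]$ in higher rows. The total upward rate is at most $1$, and it is at most $1/N$ on the last column.

*(Primal error.)* The mean wait at $s$ is at most $2N$. The walk climbs the last column to row $4$ with probability at most $N^{-3}$, and in that case it reaches the central column in mean time at most $CN^4$. Otherwise, it reaches the central column along row $1$, $2$ or $3$, in mean time at most $CN$. Thus, a cycle spends mean time at most $CN$ off the central column.

With probability at least $c$, the walk enters row $4$ by climbing the central column. It then stays on that column for mean time at least $N^3$. The mean cycle length is therefore at least $cN^3$, and $\pi(X_1\ne X_c)\le C/N^2$. Since $\|u\|\le C/N$ on the central column, $\mathbb E[\|u\|^2]\le C/N^2$.

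*(Multiplier error.)* Let $\tau$ be the time that a cycle spends in rows $h\ge4$. Entry through the central column requires one further leftward move to end this period, and entry through the last column requires at most $N$. Hence, the third moment of $\tau$ is at most $CN^9+CN^{-3}N^{12}\le CN^9$.

The leftward rates do not depend on $h\ge4$. During this period, $h-4$ is thus dominated by a unit-rate Poisson process independent of $\tau$. The expected integral of $h^2$ over a cycle is then at most $CN^9$, and so $\mathbb E[h^2]\le CN^6$. Since $\mu_1-1=(2h-1)/N_D$, we obtain $\mathbb E[\|v\|^2]\le CN^6/N_D^2\le C/N^2$.

Taking $K$ sufficiently large completes the proof. ∎

**Remark 4.** On this program, Theorem 5 keeps the root mean square error of Smith protocols above $cN^{-1/2}$, for every speed and every dual population size. Proposition 1 achieves $O(1/N)$. Hence, Theorem 2 does not extend to arbitrary $N_D$, the weights in Theorem 4 cannot be removed, and Theorem 5 does not extend to all admissible protocols.

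## 5. Concluding remarks

With equal populations and small tolerances, the primal-dual scheme of [9] needs $\Theta(1/(\varepsilon_P\varepsilon_D))$ players on the capacity program, even under the best choice of admissible protocols. Smith protocols meet this bound on all linear programs, and on all smooth convex programs when $\varepsilon_D\le\varepsilon_P$. Improving the general guarantee at equal sizes therefore requires changing the scheme beyond its choice of protocols.

Two questions remain open. First, our unweighted bound for arbitrary protocols relies on planarity, and we do not know whether it holds for every regular linear program when the protocols are monotone. Second, we do not know the smallest dual population that allows errors of order $1/N_P$. For expected gaps on the program of Section 4, Proposition 1 shows that $N_P^4$ dual players suffice when $N_P$ is odd.
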